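# Superlinear convergence and its stable failure for BFGS with ratio-tested conjugate gradient and Lanczos steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The affine scaling algorithm of Jia and Zhu stops its inner conjugate gradient iteration when the actual reduction falls below $\xi$ times the predicted reduction, and then uses the last accepted iterate. We ask whether it converges superlinearly with BFGS matrices. For strongly convex functions with bounded Lipschitz Hessian and no finite bounds, we prove two-step Q-superlinear convergence in dimension $n\le3$. For every $n\ge4$ and $\xi\in(0,1)$, we construct a nonempty open set of strictly convex quadratics, starting points and initial matrices on which convergence is only linear, although the Dennis–Moré condition holds. The initial matrix need only underestimate the Hessian by a factor slightly above $2-\xi$, and this constant is sharp for quadratics. For the same class of functions without finite bounds, searching along the first rejected iterate gives Q-superlinear convergence in every dimension.

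## 1. Introduction

We consider the problem
$$\min f(x),\qquad x\in\Omega=\{x\in\mathbb R^n: l\le x\le u\},$$
where the bounds may be infinite. Jia and Zhu [9] apply the conjugate gradient (CG) method, in Lanczos form, to a quadratic model built from the Hessian or an approximation $B_k$. Their inner iteration has no trust radius, residual tolerance or iteration limit. On a convex model it stops early only when $f$ disagrees with the model.

Their superlinear convergence theorem assumes that $B_k$ becomes exact along *every* CG iterate [9, Assumption 7]. Quasi-Newton theory supplies only the Dennis–Moré condition [5], which is exactness along the step taken. Does the algorithm converge superlinearly when $B_k$ comes from the BFGS formula?

Earlier work suggests that it should. On strongly convex functions BFGS converges superlinearly from any positive definite initial matrix, with Wolfe steps (Powell [13]) or with backtracking (Byrd and Nocedal [2]). Explicit rates are given in [10, 15]. Liu, Li and Wen [12] recently showed that the Q-order can be one, but their example is still superlinear. For inexact linear solves, Steihaug [16] obtains superlinear convergence by driving the relative residuals to zero. Lim and Roosta [11] stop a Krylov iteration by function values, but use exact or regularized Hessians. We know of no analysis that combines such a test with secant updating.

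The difficulty is that the test detects an error along one vector, while BFGS corrects the matrix along another. We show that this mismatch can persist forever, and stably. In our examples the matrices stay within a factor three of the Hessian and the full quasi-Newton step would give a superlinear reduction. Nevertheless, the convergence factor is $1-O(1/\operatorname{cond}\nabla^2f)$, as for steepest descent.

Section 2 states the algorithm and a modification of it. Section 3 proves global convergence, and Section 4 proves the positive local results, both for strongly convex problems without finite bounds. Section 5 constructs the linearly convergent examples, including examples on a cube. Arithmetic is exact throughout.

## 2. Algorithm

Let $g_k=\nabla f(x_k)$. In the Coleman–Li scaling [3], let $\phi_k^i$ be the distance from $x_k^i$ to $l^i$ if $g_k^i\ge0$, and to $u^i$ otherwise. The diagonal matrices $M_k$ and $C_k$ have entries $1/\phi_k^i$ and $|g_k^i|/\phi_k^i$. These entries are replaced by $1$ and $0$ when the relevant bound is infinite. Thus $M_k=I$ and $C_k=0$ if $\Omega=\mathbb R^n$. Define
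$$\psi_k(p)=f(x_k)+g_k^Tp+\tfrac12p^T(B_k+C_k)p,\qquad R_k(v)=\frac{f(x_k)-f(x_k+v)}{f(x_k)-\psi_k(v)}.$$

**Initialization step.** Fix $\xi,\omega\in(0,1)$, $\beta\in(0,\frac12)$ and an integer $N\ge0$. Choose $x_0\in\operatorname{int}\Omega$ and $B_0\succ0$.

**Main step.** For $k=0,1,\dots$:

1. Stop if $g_k=0$.
2. Starting from $v_0=0$, generate the CG iterates $v_1,v_2,\dots$ for $\psi_k$ with preconditioner $M_k$. Continue until an iterate fails the test $R_k(v_j)\ge\xi$ or the minimizer of $\psi_k$ is reached.
3. If no iterate fails, let $p_k$ be that minimizer. If $v_j$ fails, use one of the following rules.
   - **Rule A:** $p_k=v_{j-1}$ if $j\ge2$, and $p_k=-M_k^{-1}g_k$ if $j=1$.
   - **Rule B:** $p_k=v_j$.
4. Put $F_k=\max_{0\le i\le\min(k,N)}f(x_{k-i})$. Let $\alpha_k$ be the first of $1,\omega,\omega^2,\dots$ with $x_k+\alpha_kp_k\in\operatorname{int}\Omega$ and $f(x_k+\alpha_kp_k)\le F_k+\beta\alpha_kg_k^Tp_k$.
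5. Set $s_k=\alpha_kp_k$, $x_{k+1}=x_k+s_k$, $y_k=g_{k+1}-g_k$ and
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}.\tag{1}$$

**Remark.** Rule A is the algorithm of [9] with BFGS matrices and zero stopping tolerance. Our $v_j$ is denoted $v_{j+1}$ there. Step 4 is the nonmonotone search of [8]. Rule B is our modification.

### Properties of the CG iterates and the BFGS update

We collect some standard facts. Let $B\succ0$, and let $q_1=g/\|g\|,q_2,\dots$ be the Lanczos vectors of $(B,g)$, signed so that $b_j=q_{j+1}^TBq_j>0$. Let $\pi_j$ be the pivots of the Lanczos tridiagonal matrix. Their reciprocals are the CG step lengths.

**Lemma 1.** *The unpreconditioned iterates $v_j\in\operatorname{span}(q_1,\dots,q_j)$, $j\geq1$, and the residuals $r_j=g+Bv_j$ satisfy*
$$r_j=(-1)^j\|g\|\frac{b_1\cdots b_j}{\pi_1\cdots\pi_j}q_{j+1},\qquad -g^Tv_j=v_j^TBv_j=\sum_{i=1}^j\frac{\|r_{i-1}\|^2}{\pi_i},$$
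*with $r_j=0$ at termination. In particular, $\|Bv_j\|\ge\|g\|$. If $f$ is quadratic with Hessian $A$, the reduction ratio is*
$$R(v_j)=2-\frac{v_j^TAv_j}{v_j^TBv_j}.\tag{2}$$

*Proof.* The first formulas are the usual CG–Lanczos relations. The inequality follows from $Bv_j=r_j-g$ and $r_j\perp g$. The predicted reduction is $\frac12v_j^TBv_j$ and the actual reduction is $v_j^TBv_j-\frac12v_j^TAv_j$. ∎

**Lemma 2** (cf. [6]). *Let $A,B\succ0$ and $y=As\neq0$, and let $B^+$ be given by (1). Put $E=B^{-1}-A^{-1}$ and $\Pi=I-sy^T/y^Ts$. Then*
$$E^+:=(B^+)^{-1}-A^{-1}=\Pi E\Pi^T,\qquad \det B^+=\frac{s^TAs}{s^TBs}\det B.$$
*Moreover, $A^{1/2}\Pi A^{-1/2}$ is an orthogonal projector.*

*Proof.* The inverse form of (1) is $(B^+)^{-1}=\Pi B^{-1}\Pi^T+ss^T/y^Ts$. Subtract the identity $A^{-1}=\Pi A^{-1}\Pi^T+ss^T/y^Ts$. The determinant formula is standard, and the projector is the one onto $(A^{1/2}s)^\perp$. ∎

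## 3. Global convergence analysis

In Sections 3 and 4 we take $\Omega=\mathbb R^n$ and suppose that the algorithm does not stop finitely.

**Assumption 1.** The Hessian of $f$ is Lipschitz continuous on $\mathbb R^n$, and $mI\preceq\nabla^2f\preceq LI$ with $m>0$.

Write $x_*$ for the minimizer, $A=\nabla^2f(x_*)$, $e_k=x_k-x_*$ and $p_k^{QN}=-B_k^{-1}g_k$. Assumption 1 gives $y_k^Ts_k\ge m\|s_k\|^2$ and $\|y_k\|^2\le Ly_k^Ts_k$. Under these two inequalities the following result holds for (1), however the steps are chosen.

**Lemma 3** (Byrd and Nocedal [2, Theorems 2.1 and 3.2]).

1. *For each $t\in(0,1)$ there are $c,C>0$ such that, for every $k$, at least $tk$ of the indices $j<k$ satisfy*
$$s_j^TB_js_j\ge c\|s_j\|^2,\qquad\|B_js_j\|\le C\|s_j\|.\tag{3}$$
2. *If $\sum_k\|y_k-As_k\|/\|s_k\|<\infty$, then $B_k$ and $B_k^{-1}$ are bounded and*
$$\|(B_k-A)s_k\|=o(\|s_k\|).\tag{4}$$

**Theorem 1.** *Let Assumption 1 hold and $\Omega=\mathbb R^n$. With either rule:*

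1. *$x_k\to x_*$ R-linearly, $B_k$ and $B_k^{-1}$ are bounded, and (4) holds.*
2. *For large $k$, $v_1$ passes the test and $\alpha_k=1$. Also $R_k(p_k)\to1$.*
3. *$\|e_k+p_k^{QN}\|=o(\|e_k\|)$ and $R_k(p_k^{QN})\to1$.*

*Proof.* Normalize $f(x_*)=0$. Positive constants $c,C$ may change from line to line.

(1) We combine Lemma 3 with the usual argument for nonmonotone searches [4]. Take $t=1-1/(2N+2)$, and call an index good if it satisfies (3). At a good index, Lemma 1 gives
$$\|p_k\|\le C\|g_k\|,\qquad -g_k^Tp_k\ge c\|g_k\|^2$$
if $p_k$ is a CG iterate. The same bounds are trivial if $p_k=-g_k$. Hence $\alpha_k\ge c$, and
$$f(x_{k+1})\le F_k-c\|g_k\|^2,\qquad f(x_{k+1})\le\frac{\|g_{k+1}\|^2}{2m}\le C\|g_k\|^2.$$
Therefore $f(x_{k+1})\le\vartheta F_k$ for a fixed $\vartheta<1$.

The sequence $F_k$ is nonincreasing, so a block of $N+1$ consecutive good indices reduces it by the factor $\vartheta$. At least half of any initial sequence of disjoint blocks are entirely good. This proves R-linear convergence. Since $\|y_k-As_k\|\le C(\|e_k\|+\|e_{k+1}\|)\|s_k\|$, Lemma 3(2) applies.

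(2) Every nonzero CG iterate $v$ now satisfies $c\|g_k\|\le\|v\|\le C\|g_k\|$. Taylor's formula and (2) give, uniformly over these iterates,
$$R_k(v)=1+\frac{v^T(B_k-A)v}{v^TB_kv}+o(1).\tag{5}$$
If $v_1$ fails, then $s_k$ is parallel to $v_1$. By (4) and (5) this happens only finitely often. Thereafter $p_k$ is a CG iterate and $R_k(p_k)\to1$. The unit step is accepted as soon as $R_k(p_k)\ge2\beta$.

(3) By part (2), $f(x_k)-f(x_{k+1})\ge c\|g_k\|^2$ for large $k$. Thus $\|e_{k+i}\|\le C\vartheta^i\|e_k\|$ for large $k$ and all $i\geq0$, with a new $\vartheta<1$. Also $y_k=B_ks_k+o(\|s_k\|)$, so $B_{k+1}-B_k\to0$.

Fix $i$ and write $e_k=e_{k+i}-\sum_{j=k}^{k+i-1}s_j$. Then (4) gives
$$\limsup_{k\to\infty}\frac{\|(B_k-A)e_k\|}{\|e_k\|}\le C\vartheta^i.$$
Since $i$ is arbitrary, $(B_k-A)e_k=o(\|e_k\|)$. Hence $g_k=B_ke_k+o(\|e_k\|)$, which proves the first assertion. The second follows from (5). ∎

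## 4. Properties of the local convergence

By Theorem 1, the last CG iterate eventually passes the test whenever it is reached. Only an intermediate iterate can obstruct superlinear convergence.

**Theorem 2.** *Let Assumption 1 hold and $\Omega=\mathbb R^n$, and use Rule A.*

1. *If $n\le2$, then $\|e_{k+1}\|=o(\|e_k\|)$.*
2. *If $n=3$, then $\|e_{k+2}\|=o(\|e_k\|)$.*
3. *If $f$ is quadratic and $A\preceq(2-\xi)B_0$, then in any dimension the test never fails and $\|e_{k+1}\|=o(\|e_k\|)$.*

*Proof.* (1) The only nonzero CG iterates are $v_1$ and $p_k^{QN}$, so Theorem 1 gives the result.

(2) For large $k$, either $s_k=p_k^{QN}$, or $v_2$ fails and $s_k=v_1$. Suppose the second case occurs at both $k$ and $k+1$ for infinitely many $k$. The steps at these iterations are parallel to the gradients. By (4) and $B_{k+1}-B_k\to0$, both $(B_k-A)g_k$ and $(B_k-A)g_{k+1}$ are $o(\|g_k\|)$.

At iteration $k$ we have $r_1=g_{k+1}+o(\|g_k\|)$ and
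$$v_2=-\frac{g_k}{\pi_1}-\frac1{\pi_2}\Big(r_1+\frac{\|r_1\|^2}{\|g_k\|^2}g_k\Big).$$
The coefficients are bounded, so $(B_k-A)v_2=o(\|g_k\|)$. By (5), $R_k(v_2)\to1$ along this subsequence, a contradiction.

Thus at least one of any two consecutive late steps is the full quasi-Newton step. Combine Theorem 1(3) with $\|e_{k+1}\|\le C\|e_k\|$.

(3) The hypothesis says that $B_0^{-1}-A^{-1}\preceq(1-\xi)A^{-1}$. By Lemma 2 this inequality is preserved, because $\Pi A^{-1}\Pi^T\preceq A^{-1}$. Hence every ratio in (2) is at least $\xi$, and Theorem 1 applies. ∎

**Theorem 3.** *Let Assumption 1 hold and $\Omega=\mathbb R^n$, and use Rule B. For every $n$, $x_0$ and $B_0\succ0$, the test fails only finitely often and $\|e_{k+1}\|=o(\|e_k\|)$. If $f$ is quadratic, the number of failures is at most*
$$\frac{1}{\log(2-\xi)}\sum_{i=1}^n\log\max\{1,\lambda_i(B_0^{-1}A)\}.$$

*Proof.* At a failure, Rule B gives $R_k(p_k)<\xi$, whereas $R_k(p_k)\to1$. So eventually $s_k=p_k^{QN}$, and Theorem 1(3) applies.

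For a quadratic, consider the product of the eigenvalues of $B_k^{-1}A$ above one and the product of those below one. By Lemma 2 and Cauchy interlacing, the first never increases and the second never decreases. By (2) and Lemma 2, a failure divides $\det(B_k^{-1}A)$ by more than $2-\xi$. It therefore divides the first product by more than $2-\xi$. That product is always at least one. ∎

## 5. Stable linear convergence

We now show that neither the dimension three nor the constant $2-\xi$ in Theorem 2 can be increased.

The construction starts from a two-cycle of restarted CG, a phenomenon that goes back to Akaike [1] and Forsythe [7]. The matrix has the block form studied by Reid [14]. We hide an error in the model so that the third CG iterate detects it and the first two do not. The main work is to prove that the BFGS update makes this situation stable.

### The example

Take $\kappa,\rho\in(0,1)$, $\gamma\in(\frac12,1)$ and $b>0$. Put
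$$\delta=\sqrt{1-\gamma^2},\qquad\mu=\frac{\delta}{2\gamma}<1,\qquad a=b^2\Big(1+\frac\gamma\rho\Big),$$
$$T=\begin{pmatrix}a&b&0&0\\ b&1&b\gamma&0\\0&b\gamma&a&b\delta\\0&0&b\delta&1\end{pmatrix},\qquad P(t)=\frac{(t-a)(t-1)-b^2}{a-b^2}.$$
Let $\lambda$ be a root of $P$, and set $B_*=\operatorname{diag}(T,\lambda I_{n-4})$.

Let $q_1,\dots,q_n$ be the standard basis, $\mathcal O=\operatorname{span}(q_1,q_3)$ and $\mathcal E=\operatorname{span}(q_2,q_4)$. On $\mathcal E$, in the basis $(q_2,q_4)$, define
$$Q=\begin{pmatrix}\gamma&\delta\\ \delta&-\gamma\end{pmatrix},\qquad K=\frac\kappa{2\gamma}(\gamma I-Q)=\kappa\begin{pmatrix}0&-\mu\\-\mu&1\end{pmatrix}.$$
The unit vectors $w_+\propto(1+\gamma,\delta)^T$ and $w_-\propto(-\delta,1+\gamma)^T$ satisfy
$$Qw_\pm=\pm w_\pm,\qquad Kw_\pm=\kappa_\pm w_\pm,\qquad\kappa_\pm=\frac{\kappa(\gamma\mp1)}{2\gamma}.$$
Note that $-1<\kappa_+<0<\kappa_-$. Extend $K$ by zero on $\mathcal E^\perp$, and put
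$$A_*=B_*+B_*KB_*.$$

**Lemma 4.** *The matrices $B_*$ and $A_*$ are positive definite, and the eigenvalues of $B_*^{-1}A_*$ are $1$ and $1+\kappa_\pm$. For the quadratic with Hessian $A_*$, the model matrix $B_*$ and the gradient $q_1$,*
$$r_2=\rho q_3,\qquad v_2^TB_*v_2=\frac{\rho}{b^2\gamma},\qquad R(v_1)=R(v_2)=1.$$
*As $\rho\to1$ with the other parameters fixed,*
$$R(v_3)\to1-\frac{\kappa\gamma}{\gamma+\delta^2},\qquad\operatorname{cond}A_*=\Theta\Big(\frac1{1-\rho}\Big).$$

*Proof.* The pivots of $T$ satisfy
$$\pi_1=a,\quad\pi_1\pi_2=b^2\gamma/\rho,\quad\pi_3=a(1-\gamma\rho),\quad\pi_3\pi_4=b^2\gamma(\rho^{-1}-\rho).$$
They are positive. The number $\lambda$ is a Ritz value of $T$, so it lies between the extreme eigenvalues of $T$. Hence $B_*\succ0$. The $\mathcal E$-block of $B_*$ is the identity, so the nonzero eigenvalues of $KB_*$ are $\kappa_\pm$. This proves the first assertion.

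At $\rho=1$ the matrix $T$ has rank three, and $\det T$ vanishes there to first order. This gives the condition number.

By Lemma 1, $R(v_j)=1-r_j^TKr_j/v_j^TB_*v_j$. The numerator vanishes for $r_1\parallel q_2$ and for $r_2=\rho q_3$. Finally,
$$r_3=-\frac{\rho b\delta}{\pi_3}q_4,\qquad v_3^TB_*v_3=\frac\rho{b^2\gamma}+\frac{\rho^2}{\pi_3},$$
and $\pi_3\to b^2\delta^2$. ∎

On $\mathcal E$ we have $A_*=B_*(I+K)$. Together with the identity $A-B=A(B^{-1}-A^{-1})B$, this gives
$$E_*:=B_*^{-1}-A_*^{-1}=K(I+K)^{-1},\qquad A_*E_*=B_*K.\tag{6}$$

### The iteration in the Lanczos basis

A *state* is a pair $z=(B,E)$ of symmetric matrices near $z_*=(B_*,E_*)$, with $B_{ij}=0$ for $j\le3$ and $i>j+1$. Then $q_1,\dots,q_4$ are the first four Lanczos vectors of $(B,q_1)$. The state represents the gradient $q_1$, the model matrix $B$ and the Hessian $A=(B^{-1}-E)^{-1}$.

Take $s=v_2$, $y=As$ and $g^+=q_1+y$, and form $B^+$ and $E^+$ as in Lemma 2. Let $q_1^+,\dots,q_4^+$ be the first four Lanczos vectors of $(B^+,g^+)$. Complete them to an orthonormal basis by applying Gram–Schmidt to $q_5,\dots,q_n$. Let $\Phi(z)$ be $(B^+,E^+)$ written in this basis. The map $\Phi$ is smooth near $z_*$.

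Use linear coordinates $z=(X,\theta)$, where the *defect* $X$ consists of three groups:

- (I) the entries $E_{ij}$ with $i\in\{1,3\}$ and $j\notin\{2,4\}$, counting $E_{13}=E_{31}$ once;
- (II) the entries $B_{4j}$ with $j\ge5$;
- (III) the entries $E_{ij}$ with $i\in\{1,3\}$ and $j\in\{2,4\}$, and $\tau=(B_{22}-B_{44})/(2b)$.

The vector $\theta$ consists of $B_{22}+B_{44}$ and the remaining free entries.

**Lemma 5.** *We have $\Phi(z_*)=z_*$. If $z$ is near $z_*$ and $X(z)=0$, then $X(\Phi(z))=0$ and $\Phi^2(z)=z$.*

*Proof.* Let $X(z)=0$. Since $Bs=r_2-q_1\in\mathcal O$, we have $(A-B)s=AEBs=0$. Hence $B^+=B$, and $g^+=r_2$ is a positive multiple of $q_3$.

The $\mathcal E$-block of $B$ is scalar, so the Lanczos recurrence gives
$$q_1^+=q_3,\quad q_2^+\propto b_2q_2+b_3q_4,\quad q_3^+=q_1,\quad q_4^+\propto b_3q_2-b_2q_4,$$
with positive factors. Thus the new defect is zero. A second step returns the gradient direction to $q_1$ with the same $B$, and therefore restores the original basis.

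At $z_*$ the first four new basis vectors are $q_3,q_2',q_1,q_4'$, where
$$q_2'=\gamma q_2+\delta q_4,\qquad q_4'=\delta q_2-\gamma q_4.$$
They satisfy
$$\begin{aligned}B_*q_3&=aq_3+bq_2',&B_*q_2'&=q_2'+b(q_3+\gamma q_1),\\ B_*q_1&=aq_1+bq_2,&B_*q_4'&=q_4'+b\delta q_1.\end{aligned}\tag{7}$$
Since $q_2=\gamma q_2'+\delta q_4'$, the matrix of $B_*$ is unchanged. So is that of $E_*$, which commutes with $Q$. ∎

It follows that the derivative of $X\circ\Phi$ at $z_*$ is a linear map $\mathcal L$ of $X$ alone.

**Lemma 6.** *Every eigenvalue of $\mathcal L$ is $0$, $\rho$, $\rho^2$, or an eigenvalue of the following map of $(U,S,\tau)\in\mathbb R^2\times\mathbb R^2\times\mathbb R$:*
$$\begin{aligned}U^+&=\rho^{-1}Q(U+S+KS),\\ S^+&=-(1-\rho^2)U^++JKS+\rho b^2\ell\binom{-\gamma}{\delta}+2\rho\delta\tau\binom01,\\ \tau^+&=\tau+b^2\ell.\end{aligned}\tag{8}$$
*Here $J=\operatorname{diag}(-1,1)$ and $\ell=Y_1-(\gamma Y_1+\delta Y_2)/\rho$, where $Y=KS$.*

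*Proof.* We show that $\mathcal L$ is block triangular and compute its diagonal blocks. All equalities between perturbations are to first order.

*Group I.* By Lemma 2, the new entries are $(\Pi^Tq_i^+)^TE(\Pi^Tq_j^+)$. At $z_*$ we have $y=\rho q_3-q_1$ and $s\in\operatorname{span}(q_1,q_2)$, so
$$\Pi^Tq_1^+=q_3,\qquad\Pi^Tq_3^+=\rho q_3,\qquad\Pi^Tq_j^+=q_j\quad(j\ge5).$$
These vectors lie in $\ker E_*$, so their variations do not contribute. Therefore
$$(E_{11},E_{13},E_{33})\mapsto(1,\rho,\rho^2)E_{33},\qquad(E_{1j},E_{3j})\mapsto(1,\rho)E_{3j}\quad(j\ge5).$$
This group evolves independently of the others, with eigenvalues among $0,\rho,\rho^2$.

*Group II.* A variation in group III preserves the splitting $\mathbb R^4\oplus\mathbb R^{n-4}$, so it does not affect group II. Now vary only group II, by an amount $O(t)$. We still have $Bs\in\mathcal O$, so $B^+=B$ and $g^+=P(B)q_1$.

By Lemmas 4 and 5, $P(T)^2q_1=\rho^2q_1$. Since $q_1$ is cyclic for $T$, the root $\lambda$ is not an eigenvalue of $T$. Hence $B$ has an invariant subspace $W$ within $O(t)$ of $\operatorname{span}(q_5,\dots,q_n)$, with eigenvalues $\lambda+O(t)$.

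The component of $q_1$ in $W$ is $O(t)$, so that of $g^+$ is $O(t^2)$. Thus $q_1^+,\dots,q_4^+$ span $W^\perp$ up to $O(t^2)$, and the new entries in group II are $O(t^2)$. This diagonal block is zero.

*Group III.* Vary only this group, so that $B_{22}=1+b\tau$ and $B_{44}=1-b\tau$. Since $E_*$ is invertible on $\mathcal E$, we can define $U,V,S,Y\in\mathcal E$ by
$$Eq_1=E_*U,\qquad Eq_3=E_*V,\qquad S=\rho V-U,\qquad Y=KS.$$
By (6),
$$\Delta:=y-Bs=AEBs=B_*Y.$$
The $\mathcal E$-part of $\Delta$ is $Y$, so the $\mathcal E$-part of $q_1^+$ is $h=Y/\rho$.

Since $s^T\Delta=(B_*s)^TY=0$, formula (1) gives $B^+-B=(\Delta y^T+y\Delta^T)/y^Ts$. Hence the $\mathcal E$-block of $B$ is unchanged. Using (7) and $y^Ts=\rho/(b^2\gamma)$ at $z_*$, we also get
$$q_1^TB^+q_3=b^3\gamma\ell.$$

Write the $\mathcal E$-part of $q_3^+$ as $Z=Z_1q_2'+Z_2q_4'$. By orthogonality, the $\mathcal O$-parts of $q_2^+$ and $q_4^+$ are
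$$-(h^Tq_2')q_3-Z_1q_1\qquad\text{and}\qquad-(h^Tq_4')q_3-Z_2q_1.$$
Rotations within $\mathcal O$ or $\mathcal E$ do not affect the corresponding blocks of $B^+$ to first order, because both blocks of $B_*$ are scalar. The new $(1,3)$ and $(2,4)$ entries of $B^+$ must vanish. By (7), these two conditions and the new value of $\tau$ are
$$\begin{aligned}0&=b^2\gamma\ell+h^Tq_2+Z_1,\\0&=2\gamma\delta\tau-\delta Z_1-h^Tq_4'-\gamma Z_2,\\ \tau^+&=(\gamma^2-\delta^2)\tau-h^Tq_2'-\gamma Z_1+\delta Z_2.\end{aligned}$$
Solving gives
$$Z_1=-\frac{Y_1}\rho-b^2\gamma\ell,\qquad Z_2=\frac{Y_2}\rho+b^2\delta\ell+2\delta\tau,\qquad\tau^+=\tau+b^2\ell.$$

Finally, Lemma 2 gives $E^+q_3=\Pi Eq_3=E_*V$. The relation $E^+y=0$ gives $E^+q_1=E_*(\rho V+Y)$. Consequently
$$E^+q_1^+=E_*(V+Y/\rho),\qquad E^+q_3^+=E_*(\rho V+Y+Z).$$
As vectors, therefore, $U^+=(U+S+Y)/\rho$ and $S^+=-(1-\rho^2)U^++\rho Z$. Passing to the basis $(q_2',q_4')$ multiplies old coordinates by $Q$, which yields (8). ∎

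**Lemma 7.** *Fix $\kappa\in(0,1)$. Choose $\gamma$ sufficiently close to $1$, then $b>0$ sufficiently small, and then $\rho<1$ sufficiently close to $1$. Then $\mathcal L$ has spectral radius less than one.*

*Proof.* By Lemma 6 it suffices to study (8), whose coefficients are also defined at $\rho=1$ and at $b=0$.

First let $\rho=1$. Then $(S,\tau)$ evolves independently of $U$. At $b=0$ its eigenvalues are $1$ and the roots of
$$\det(\zeta I-JK)=\zeta^2-\kappa\zeta+\kappa^2\mu^2.$$
These roots lie in the open unit disc because $\kappa,\mu\in(0,1)$. The eigenvector for $1$ has $\tau=1$ and $S=2\delta(\kappa\mu,1)^T/d$, where $d=1-\kappa+\kappa^2\mu^2>0$. On this vector,
$$\ell=-\frac{2\delta\kappa}{d}\big[(1-\gamma)\mu+\delta(1-\kappa\mu^2)\big]<0.$$
By the last equation of (8), this simple eigenvalue moves to $1+b^2\ell+o(b^2)$. So for small $b>0$ all three eigenvalues of the $(S,\tau)$ block lie in the open unit disc.

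The other two eigenvalues at $\rho=1$ are $\sigma=\pm1$. They are now simple, with eigenvectors $(w_\pm,0,0)$. Put $\rho=1-\varepsilon$, and expand the perturbed eigenvector as
$$U=w_\pm+O(\varepsilon),\qquad(S,\tau)=\varepsilon(S',\tau')+O(\varepsilon^2).$$
Taking the inner product of the first equation of (8) with $w_\pm$ gives the eigenvalue
$$\zeta=\sigma\big[1+\varepsilon(1+c_\pm)\big]+O(\varepsilon^2),\qquad c_\pm=(1+\kappa_\pm)w_\pm^TS'.\tag{9}$$
It remains to show that $c_\pm<-1$. With $\ell'=(1-\gamma,-\delta)KS'$, the other two equations give
$$\sigma S'=-2\sigma w_\pm+JKS'+b^2\ell'\binom{-\gamma}\delta+2\delta\tau'\binom01,\qquad(\sigma-1)\tau'=b^2\ell'.\tag{10}$$

If $\sigma=1$, then $\ell'=0$. Thus $KS'$, and hence $S'$, is a multiple of $w_+$. The first component of (10) gives $(1+\kappa_+)S'=-2w_+$, so $c_+=-2$.

If $\sigma=-1$, then as $b\to0$,
$$c_-\to-2(1+\kappa_-)\,w_-^T(I+JK)^{-1}w_-.$$
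As $\gamma\to1$ we have $w_-\to(0,1)^T$, $JK\to\operatorname{diag}(0,\kappa)$ and $\kappa_-\to\kappa$. The displayed limit therefore tends to $-2$. So $c_-<-1$ when the parameters are chosen in the stated order.

By (9), both eigenvalues enter the open unit disc for small $\varepsilon>0$. The other three remain there by continuity. ∎

We can now prove the main result.

**Theorem 4.** *Let $n\ge4$ and $\eta\in(0,1)$, and use Rule A with any admissible parameters. There are $\rho_0\in(0,1)$ and $C_0>0$, depending only on $\xi$ and $\eta$, such that the following holds for each $\rho\in(\rho_0,1)$.*

*There is a nonempty open set $\mathcal U$ of triples $(A,B_0,q)$, with $A,B_0\succ0$ and $\|q\|=1$, on which*
$$C_0^{-1}\le(1-\rho)\operatorname{cond}A\le C_0.$$
*Suppose that $f$ satisfies Assumption 1, that $(\nabla^2f(x_*),B_0,g_0/\|g_0\|)\in\mathcal U$, and that either*

- *(a) $f$ is quadratic and $\Omega=\mathbb R^n$; or*
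- *(b) $\Omega$ is $\mathbb R^n$ or $x_*+[-1,1]^n$, and $\|g_0\|$ is sufficiently small, depending on $f$ and $\mathcal U$.*

*Then at every iteration $v_1$ and $v_2$ pass the test, $v_3$ fails, and $x_{k+1}=x_k+v_2$. Moreover, for all $k$,*
$$(1-\eta)B_k\prec A\prec(2-\xi+\eta)B_k,\qquad\rho^2<\frac{\|g_{k+1}\|}{\|g_k\|}<\rho^{1/2}.\tag{11}$$

*Proof.* Choose $\kappa$ with $1-\xi<\kappa<\min\{1,1-\xi+\eta\}$. Choose $\gamma$ as in Lemma 7, and so close to one that
$$\frac{\kappa\gamma}{\gamma+\delta^2}>1-\xi,\qquad\kappa_+>-\eta,\qquad\kappa_-<1-\xi+\eta.$$
Then choose $b$ and $\rho_0$ so that, for $\rho\in(\rho_0,1)$, Lemma 7 applies and Lemma 4 gives $R(v_3)<\xi$ and the bounds on the condition number.

By continuity, on a small closed neighbourhood $\mathcal N$ of $z_*$ we have
$$R(v_1),R(v_2)>\max\{\xi,2\beta\},\qquad R(v_3)<\xi,$$
and the inequalities (11) hold for the step $s=v_2$.

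Let $z_k$ be $(B_k,B_k^{-1}-A^{-1})$ in the Lanczos basis of $(B_k,g_k)$, completed successively as in the definition of $\Phi$. In case (a), the ratios, the new gradient direction and the update (1) are invariant under positive scaling of $g_k$. So while $z_k\in\mathcal N$, the algorithm takes the step $v_2$ and $z_{k+1}=\Phi(z_k)$.

In case (b), $M_k=I+O(\|g_k\|)$ and $C_k=O(\|g_k\|)$. The Hessian on the trial segments is $A+O(\|g_k\|)$. Thus the first three CG iterates divided by $\|g_k\|$, their ratios, and $y_k/\|g_k\|$ differ from those in case (a) by $O(\|g_k\|)$. For small $\|g_k\|$ all the strict inequalities persist and the step is strictly feasible. Hence, while $z_0,\dots,z_k\in\mathcal N$,
$$z_{k+1}=\Phi(z_k)+\epsilon_k,\qquad\|\epsilon_k\|\le C_f\|g_0\|\rho^{k/2},$$
where $C_f=0$ in case (a).

It remains to show that the states stay in $\mathcal N$. By Lemma 7 we can choose a norm in which $\|\mathcal L^2\|<\vartheta<1$. By Lemma 5, the smooth maps $X\circ\Phi^2$ and $\theta\circ\Phi^2-\theta$ vanish on $X=0$. After shrinking $\mathcal N$, the mean value theorem gives
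$$\|X(\Phi^2z)\|\le\vartheta\|X(z)\|,\qquad\|\theta(\Phi^2z)-\theta(z)\|\le C\|X(z)\|.$$
The first inequality bounds the sum of the defects at even indices by $C(\|X(z_0)\|+\sum\|\epsilon_j\|)$. The second then bounds the total drift of $\theta$ along the even indices. Each odd state is one further perturbed application of $\Phi$, which fixes $z_*$. So, as long as $z_0,\dots,z_{k-1}\in\mathcal N$,
$$\|z_k-z_*\|\le C\Big(\|z_0-z_*\|+\frac{C_f\|g_0\|}{1-\sqrt\rho}\Big),$$
with $C$ independent of $k$.

The state $z_0$ depends continuously on $(A,B_0,q)$. Take $\mathcal U$ to be a sufficiently small neighbourhood of $(A_*,B_*,q_1)$, and in case (b) take $\|g_0\|$ small. By induction every $z_k$ lies in $\mathcal N$. ∎

**Remark.** For $\Omega=\mathbb R^n$, Theorem 1 applies to these runs. They have bounded matrices and inverses, unit steps, and the Dennis–Moré property (4). Yet
$$\frac{\|g_{k+1}\|}{\|g_k\|}>1-\frac{2C_0}{\operatorname{cond}A}$$
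at every iteration. Thus Assumption 7 of [9] does not follow from BFGS updating, and requiring it only along the steps taken does not give superlinear convergence.

**Remark.** Each fixed member of the Broyden class, including DFP, differs from BFGS by a term of second order in $y-Bs$. The map $\Phi$ is then unchanged on $X=0$ and has the same derivative at $z_*$, so Theorem 4 holds for these updates too. On the example $(A_*,B_*,q_1)$ itself, $y_k=B_*s_k$ for all $k$. Hence every update that keeps a matrix already satisfying the secant equation converges only linearly there.

We have not estimated the size of $\mathcal U$, treated solutions with active bounds, or decided whether one-step Q-superlinear convergence always holds for $n=3$.
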